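\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\lam}{\lambda}
\newcommand{\tV}{\widetilde{V}}
\newcommand{\hh}{\hat{h}}

\title{Consumption and life insurance under shortfall aversion and a drawdown constraint: a corrected theorem with a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the consumption, investment and life insurance problem of Li, Yu and Zhang, which has a Black--Scholes market, constant mortality, power utilities with exponents in $(0,1)$, and a discount rate equal to the interest rate. Their verification theorem is false as stated: the proposed strategy raises the consumption peak too early, and is suboptimal whenever wealth exceeds its minimal feasible level. We prove that the theorem holds once the threshold $1-\alpha$ is replaced by a smaller constant and the dual value function is adjusted accordingly. We assume only a growth condition on the exponents that is weaker than theirs. The dual value function is built by averaging the dual utility, maximizing over the peak, and averaging again. Its smooth fit and convexity follow from this formula, and the verification then uses It\^o's formula and one maximal inequality.
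\end{abstract}

\section{Introduction}\label{sec:intro}

Life insurance entered the consumption and investment problem of Merton \cite{Merton} through the work of Richard \cite{Richard}; see also Pliska and Ye \cite{PY}. A separate line of research lets the agent's choices depend on the highest rate at which she has consumed so far. Dybvig \cite{Dybvig} forbids any decline from this peak, while Arun \cite{Arun} and Jeon and Oh \cite{JO} allow a decline down to a fixed fraction of it. Guasoni et al.\ \cite{GHR} and Deng et al.\ \cite{DLPY} put the peak into the utility itself.

Li, Yu and Zhang \cite{LYZ} combine the shortfall aversion preference of \cite{GHR} with a drawdown constraint and life insurance. According to their main result \cite[Theorem 3.1]{LYZ}, the peak $h$ should be raised when the marginal value of wealth falls to $(1-\alpha)h^{(1-\alpha)\gamma_1-1}$. Here $\alpha$ measures shortfall aversion and $\gamma_1$ is the exponent of the consumption utility.

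Recently, Kim and Wong \cite{KW} gave a counterexample to the key lemma of \cite{GHR}, showed that myopic updating rules of this kind are suboptimal, and found the equation for the correct threshold. The discovery of this error is theirs. Their model allows more general utilities and discount rates than ours, but does not contain that of \cite{LYZ}: it has no insurance, and for the ratio preference its consumption floor is zero. Their argument \cite[Section 3]{KW} is the closest correct proof that we know. It splits the dual problem into a continuum of optimal stopping problems, solves them, and integrates their values. It then establishes regularity, convexity and the budget identity separately, and obtains the portfolio by martingale representation.

In this paper we show that \cite[Theorem 3.1]{LYZ} has the same defect, and therefore \emph{cannot be proved as stated} (Corollary \ref{cor:false}). We prove it with the threshold $1-\alpha$ replaced by a constant $z\in(0,1-\alpha)$, which changes one integration constant in the dual value function. We keep the model of \cite{LYZ}, including the equality of the discount and interest rates, and work under the weaker parameter condition (A) below. All conclusions are recovered in corrected form: the optimal controls, the budget equation and the behavior of the peak (Theorem \ref{thm:main}), the feedback form and the well-posedness of the wealth equation (Theorem \ref{thm:feedback}), and, apart from one value of $\gamma_1$ that \cite{LYZ} also excludes, the closed form (Lemma \ref{lem:closed}).

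The proof rests on the formula
\[
v(\cdot,h)=\frac1{r+\lam}\,P_2\Big[\max_{k\ge h}P_1\tV(\cdot,k)\Big]
\]
for the dual value function, where $\tV$ is the dual utility and $P_1,P_2$ are explicit averages. Convexity holds because averages and maxima preserve it. Monotonicity in $h$ holds because the range of $k$ shrinks. Smooth fit is the first order condition for the maximum. Thus the verification needs no matching of coefficients and no stopping problem. One maximal inequality does the work of the five estimates in \cite[Lemmas 6.4--6.8]{LYZ}, and the budget identity comes from comparing the upper and lower bounds. Martingale representation is not used, so the filtration need not be Brownian.

The averages $P_1,P_2$ are the Wiener--Hopf factors of geometric Brownian motion. We borrow their use from the theory of irreversible decisions; see Boyarchenko \cite{Boy}, Boyarchenko and Levendorski\u{\i} \cite{BL}, Riedel and Su \cite{RS}, and Ferrari and Salminen \cite{FS}. The formula above is an integrated form of the stopping formulas of that theory, and our equation for $z$ is the counterpart of \cite[(3.10)]{KW}. Our contribution is to take the integrated formula as the definition of $v$ and to derive the whole verification from it.

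Section \ref{sec:model} recalls the model, and Section \ref{sec:main} contains the results and the complete proof of the verification theorem. Section \ref{sec:num} measures the size of the correction, and Section \ref{sec:concl} concludes. The closed form and the feedback form are derived in Section \ref{sec:proofs}.

\section{Model Setup and Problem Formulation}\label{sec:model}

\subsection{Market Model}

Let $W$ be a Brownian motion with respect to a filtration $(\mathcal F_t)$ that satisfies the usual conditions. The interest rate is $r>0$, and the stock has drift $\mu>r$ and volatility $\sigma>0$. The force of mortality is $\lam>0$. We write $\kappa:=(\mu-r)/\sigma$ and $\delta:=r+\lam$.

The agent consumes at rate $c_t\ge0$, holds the amount $\pi_t$ in the stock, and secures the bequest $b_t\ge0$ by paying the premium $\lam(b_t-X_t)$. Her wealth and her consumption peak are given by
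\begin{equation}\label{eq:X}
dX_t=\big(\delta X_t+(\mu-r)\pi_t-c_t-\lam b_t\big)dt+\sigma\pi_t\,dW_t,\quad X_0=x,\qquad H_t=h\vee\sup_{s\le t}c_s,
\end{equation}
where $h\ge0$. Fix $\nu\in(0,1)$. A triple $(c,\pi,b)$ belongs to $\mathcal A(x,h)$ if $c$ is predictable, $\pi$ and $b$ are progressively measurable, and almost surely, for all $t$,
\[
c_t\ge\nu H_t,\qquad X_t\ge0,\qquad \int_0^t(c_s+\pi_s^2+b_s)\,ds<\infty .
\]
In \cite{LYZ} the last integral is written over $[0,\infty)$. It has to be read locally, since $c\ge\nu h$.

Let $M_t:=e^{-(\delta+\kappa^2/2)t-\kappa W_t}$. By the product rule,
\begin{equation}\label{eq:MX}
M_tX_t+\int_0^tM_s(c_s+\lam b_s)\,ds
\end{equation}
is a nonnegative local martingale. Hence the cost of an admissible plan satisfies
\begin{equation}\label{eq:budget}
\frac{\nu h}{\delta}\le\Pi(c,b):=\E\int_0^\infty M_t(c_t+\lam b_t)\,dt\le x .
\end{equation}

\subsection{Preferences and the Control Problem}

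Let $\alpha\in[0,1)$, $\gamma_1,\gamma_2\in(0,1)$ and $K>0$. The utilities of consumption and bequest are
\[
U(c,h)=\frac1{\gamma_1}\Big(\frac c{h^\alpha}\Big)^{\gamma_1}\quad(\nu h\le c\le h),\qquad V(b)=K\frac{b^{\gamma_2}}{\gamma_2},
\]
with $U(0,0)=0$. Values of $U$ for $c>h$ are not needed, because $c_t\le H_t$. As in \cite{LYZ}, the discount rate is $r$, so the value function is
\[
u(x,h):=\sup_{\mathcal A(x,h)}J(c,b),\qquad J(c,b):=\E\int_0^\infty e^{-\delta t}\big(U(c_t,H_t)+\lam V(b_t)\big)dt .
\]

\begin{remark}\label{rem:floor}
If $x=\nu h/\delta$, then \eqref{eq:budget} forces $c=\nu h$ and $b=0$ almost everywhere, and hence $H=h$. The control $(\nu h,0,0)$ is then optimal and $u(x,h)=U(\nu h,h)/\delta$. It remains to treat $x>\nu h/\delta$.
\end{remark}

\section{Main Results}\label{sec:main}

Let $r_1>1$ and $r_2<0$ be the roots of $\eta^2-\eta-2\delta/\kappa^2=0$, so that $r_1+r_2=1$. Put
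\[
\gamma:=(1-\alpha)\gamma_1,\qquad \beta:=\frac{\gamma}{\gamma-1},\qquad \beta_i:=\frac{\gamma_i}{\gamma_i-1}\quad(i=1,2).
\]

\noindent\textbf{Assumption (A)} $\gamma\vee\gamma_2<-r_2/r_1$. Equivalently, $\beta,\beta_2\in(r_2,0)$.

\medskip
\noindent Assumption (A1) of \cite{LYZ} requires in addition that $\gamma_2\le\gamma$ and $\gamma_1\ne-r_2/r_1$.

\subsection{The Dual Value Function}

For $y>0$ and $h\ge0$, the dual utility is
\[
\tV(y,h):=\max_{\nu h\le c\le h}\big(U(c,h)-cy\big)+\lam\max_{b\ge0}\big(V(b)-by\big).
\]
Throughout, $w:=yh^{1-\gamma}$. Substituting $c=mh$ gives
\begin{equation}\label{eq:tV}
\tV(y,h)=h^\gamma\max_{\nu\le m\le1}\Big(\frac{m^{\gamma_1}}{\gamma_1}-mw\Big)-\frac{\lam K^{1-\beta_2}}{\beta_2}\,y^{\beta_2}.
\end{equation}
For $h>0$ the unique maximizers are
\[
m(w)=\nu\vee\big(w^{\frac1{\gamma_1-1}}\wedge1\big),\qquad c^\dag(y,h)=h\,m(w),\qquad b^\dag(y)=(y/K)^{\frac1{\gamma_2-1}}.
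\]
The function $\tV$ is continuous, and it is $C^1$ for $h>0$, with
\[
\tV_y=-c^\dag-\lam b^\dag,\qquad \tV_h=h^{\gamma-1}\varphi(w),\qquad \varphi(w):=(1-\alpha)m(w)^{\gamma_1}-w\,m(w).
\]
For $w\le1$ we have $\varphi(w)=1-\alpha-w$. For $w\ge1$ we have $w\ge m(w)^{\gamma_1-1}$, so $\varphi(w)\le0$, with strict inequality for large $w$.

We now introduce two averages against probability densities, acting on the variable $y$:
\[
P_1f(y):=r_1\int_1^\infty f(ys)\,s^{-r_1-1}ds,\qquad P_2f(y):=-r_2\int_0^1f(ys)\,s^{-r_2-1}ds .
\]
Let $D:=y\,\partial_y$. For continuous $f$ with convergent integrals,
\begin{equation}\label{eq:factor}
\Big(1-\frac D{r_i}\Big)P_if=f,\qquad\text{while}\qquad \delta\Big(1-\frac D{r_1}\Big)\Big(1-\frac D{r_2}\Big)=\delta-\frac{\kappa^2}2y^2\partial_y^2 .
\end{equation}
The first identity follows by taking $ys$ as the variable of integration, and the second by expanding. For $r_2<p<r_1$, the average $P_i$ multiplies $y^p$ by $r_i/(r_i-p)>0$. In particular $P_2P_1y=y$, and $\delta^{-1}P_2P_1$ sends the bequest term of \eqref{eq:tV} to $By^{\beta_2}$, where
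\[
B:=\frac{2\lam K^{1-\beta_2}}{\kappa^2\beta_2(\beta_2-r_1)(\beta_2-r_2)}>0 .
\]
Define
\begin{equation}\label{eq:v}
G:=P_1\tV,\qquad F(y,h):=\max_{k\ge h}G(y,k),\qquad v:=\delta^{-1}P_2F .
\end{equation}

\begin{proposition}\label{prop:v}
Let Assumption (A) hold. The function $\Phi(w):=\int_w^\infty\varphi(s)s^{-r_1-1}ds$ has a unique zero $z>0$, and $z<1-\alpha$. Put $\hh(y):=(y/z)^{1/(\gamma-1)}$. Then $v$ is well defined, $v$ and $v_y$ are $C^1$ on $(0,\infty)\times[0,\infty)$, and the following hold.
\begin{itemize}
\item[(i)] $\delta v-\frac{\kappa^2}2y^2v_{yy}=\tV\big(y,h\vee\hh(y)\big)\ge\tV(y,h)$.
\item[(ii)] If $h>\hh(y)$, then $v_h<0$. If $h\le\hh(y)$, then $v=Ay^\beta+By^{\beta_2}$ for a constant $A\ge0$, and so $v_h=v_{yh}=0$.
\item[(iii)] $v\ge-\nu hy/\delta$, $v_{yy}>0$, and $-v_y(\cdot,h)$ maps $(0,\infty)$ onto $(\nu h/\delta,\infty)$.
\end{itemize}
\end{proposition}

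\begin{proof}
By the properties of $\varphi$, the function $\Phi$ is negative on $[1-\alpha,\infty)$, strictly decreasing on $(0,1-\alpha]$, and $\Phi(0+)=\infty$. So it has one zero $z<1-\alpha$, where its sign changes from positive to negative.

Since $\tV$ and $\tV_h$ grow at most linearly as $y\to\infty$, the function $G$ is continuous, and it is $C^1$ for $h>0$ with $G_h=r_1h^{\gamma-1}w^{r_1}\Phi(w)$. Thus $G(y,\cdot)$ increases up to $\hh(y)$ and decreases afterwards. As $G_h(y,\hh(y))=0$, it follows that $F$ is $C^1$, with
\begin{equation}\label{eq:F}
(F,F_y,F_h)(y,h)=(G,G_y,G_h)\big(y,h\vee\hh(y)\big).
\end{equation}
On the set $\{h\le\hh(y)\}$ we have $F=G(y,\hh(y))$, which by \eqref{eq:tV} is a fixed linear combination of $y^\beta$ and $y^{\beta_2}$. This set contains all small $y$, locally uniformly in $h$. Assumption (A) therefore shows that $P_2F$ converges, that $v$ is $C^1$, and that $\delta v_h=P_2F_h$. By \eqref{eq:factor},
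\begin{equation}\label{eq:first}
\delta\Big(v-\frac{yv_y}{r_2}\Big)=F,\qquad G-\frac{yG_y}{r_1}=\tV .
\end{equation}
Hence $v_y$ is $C^1$, and so is $G_y$ for $h>0$.

(i) Apply $1-D/r_1$ to the first identity in \eqref{eq:first}, and use \eqref{eq:F} and the second identity. This gives the equality. The inequality holds because $\tV_h>0$ when $w\le z<1-\alpha$.

(ii) We have $F_h\le0$, strictly when $h>\hh(y)$. This gives the first claim. If $h\le\hh(y)$, then $h\le\hh(ys)$ for all $s\le1$, so $v=Ay^\beta+By^{\beta_2}$. The first term of \eqref{eq:tV} is convex in $y$, and averages and maxima preserve convexity. Thus $v-By^{\beta_2}$ is convex in $y$ for every $h$. In particular $A\ge0$.

(iii) The same convexity gives $v_{yy}>0$. Also $\tV\ge-\nu hy$, so $\delta v\ge P_2P_1\tV\ge-\nu hy$. By (ii), $-v_y\to\infty$ as $y\to0$. Now let $y\to\infty$. If $h=0$, then $v_y\to0$ by (ii). If $h>0$, then $\tV/y\to-\nu h$ and $F=G$ for large $y$. Since $P_2P_1y=y$, l'H\^opital's rule applied to each average gives $v/y\to-\nu h/\delta$. By convexity, $v_y$ has the same limit.
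\end{proof}

\subsection{The Verification Theorem}

For $y>0$ let $Y_t(y):=ye^{\delta t}M_t$, so that $dY=-\kappa Y\,dW$. Set
\begin{equation}\label{eq:H}
H^\dag_t(y):=h\vee\Big(\inf_{s\le t}Y_s(y)/z\Big)^{\frac1{\gamma-1}},\qquad \pi^\dag(y,h):=\frac{\mu-r}{\sigma^2}\,y\,v_{yy}(y,h)>0 .
\end{equation}

\begin{theorem}[Verification Theorem]\label{thm:main}
Let Assumption (A) hold, and let $h\ge0$ and $x>\nu h/\delta$. The budget equation
\[
\E\int_0^\infty M_t\Big(c^\dag\big(Y_t(y),H_t^\dag(y)\big)+\lam b^\dag\big(Y_t(y)\big)\Big)dt=x
\]
has a unique solution $y^*>0$, which is given by $-v_y(y^*,h)=x$. Put $Y^*:=Y(y^*)$ and $H^*:=H^\dag(y^*)$. The control
\[
c_t^*=c^\dag(Y_t^*,H_t^*),\qquad \pi_t^*=\pi^\dag(Y_t^*,H_t^*),\qquad b_t^*=b^\dag(Y_t^*)
\]
is admissible and optimal. Its peak process is $H^*$, its wealth is $X^*=-v_y(Y^*,H^*)$, and
\[
u(x,h)=v(y^*,h)+xy^*=\min_{y>0}\big(v(y,h)+xy\big).
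\]
Almost surely, a time $t>0$ lies in the support of $dH^*$ if and only if $Y_t^*=z(H_t^*)^{\gamma-1}$. The only possible jump of $H^*$ is from $h$ to $\hh(y^*)$ at time $0$, and it occurs exactly when $h<\hh(y^*)$.
\end{theorem}

\begin{proof}
Fix $y>0$ and write $Y=Y(y)$.

\emph{Step 1: the upper bound.} Let $(c,\pi,b)\in\mathcal A(x,h)$. Replace $H$ by its right-continuous version, which changes each path at only countably many times. Put $H_{0-}=h$, and let $H^{\mathrm{cont}}$ be the continuous part of $H$. Define
\begin{align*}
R_t:={}&\int_0^te^{-\delta s}\Big[\tV\big(Y_s,H_s\vee\hh(Y_s)\big)-U(c_s,H_s)-\lam V(b_s)+Y_s(c_s+\lam b_s)\Big]ds\\
&+\int_0^te^{-\delta s}\big(-v_h(Y_s,H_s)\big)\,dH_s^{\mathrm{cont}}+\sum_{0\le s\le t}e^{-\delta s}\big[v(Y_s,H_{s-})-v(Y_s,H_s)\big].
\end{align*}
By Proposition \ref{prop:v}(i) and (ii), each of the three terms is nonnegative and nondecreasing. By It\^o's formula and (i),
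\begin{equation}\label{eq:N}
e^{-\delta t}v(Y_t,H_t)+\int_0^te^{-\delta s}\big(U(c_s,H_s)+\lam V(b_s)\big)ds+R_t-y\int_0^tM_s(c_s+\lam b_s)\,ds
\end{equation}
is a local martingale that starts at $v(y,h)$.

Add to \eqref{eq:N} the martingale $y\,\E[\int_0^\infty M_s(c_s+\lam b_s)ds\mid\mathcal F_t]$. Since $c_s\ge\nu H_t$ for $s>t$, part (iii) gives
\[
y\,\E\Big[\int_t^\infty M_s(c_s+\lam b_s)\,ds\Bigm|\mathcal F_t\Big]\ge\frac{\nu H_t}{\delta}\,yM_t\ge-e^{-\delta t}v(Y_t,H_t).
\]
The resulting local martingale therefore dominates the sum of the two middle terms of \eqref{eq:N}. It is nonnegative, and hence a supermartingale. Monotone convergence and \eqref{eq:budget} yield
\begin{equation}\label{eq:upper}
J(c,b)+\E R_\infty\le v(y,h)+y\,\Pi(c,b)\le v(y,h)+xy .
\end{equation}

\emph{Step 2: the candidate is admissible.} Now let
\[
H=H^\dag(y),\quad c=c^\dag(Y,H),\quad \pi=\pi^\dag(Y,H),\quad b=b^\dag(Y),\quad X=-v_y(Y,H).
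\]
The pair $(Y,H)$ is continuous on $[0,\infty)$ and stays in $\mathcal D:=\{(y,h):h\ge\hh(y)\}$. The process $H$ increases only at \emph{contact times}, that is, when $H_t=\hh(Y_t)$. At these times $c_t=H_t$, because $z<1$. As $\nu H\le c\le H$ at all times, $H$ is the peak process of $c$ and the drawdown constraint holds. Moreover $X_0=-v_y(y,h)$ by (ii), and $X>0$ by (iii).

By \eqref{eq:first}, $-v_y$ agrees on $\mathcal D$ with $\chi:=r_2(G-\delta v)/(\delta y)$, which is $C^{2,1}$ on $(0,\infty)^2$. Differentiating the equality in (i) with respect to $y$ gives
\[
\tfrac{\kappa^2}2y^2\chi_{yy}=\delta\chi+\kappa^2yv_{yy}-c^\dag-\lam b^\dag
\]
in the interior of $\mathcal D$, and by continuity on $\mathcal D$. At contact times $\chi_h=-v_{yh}=0$. It\^o's formula thus gives
\[
dX=\big(\delta X+\kappa^2Yv_{yy}-c-\lam b\big)dt+\kappa Yv_{yy}\,dW .
\]
This is \eqref{eq:X}, since $\sigma\pi=\kappa Yv_{yy}$. Hence $(c,\pi,b)\in\mathcal A(X_0,h)$.

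\emph{Step 3: the candidate attains the bound.} For this control $R\equiv0$, by (ii) and the choice of $c^\dag$ and $b^\dag$. Put $Q:=v(Y,H)+XY$, which is nonnegative by (iii). Adding $y$ times \eqref{eq:MX} to \eqref{eq:N} shows that
\begin{equation}\label{eq:Q}
e^{-\delta t}Q_t+\int_0^te^{-\delta s}\big(U(c_s,H_s)+\lam V(b_s)\big)ds
\end{equation}
is a local martingale that starts at $v(y,h)+X_0y$.

Let $Z_t:=zH_t^{\gamma-1}=Z_0\wedge\inf_{s\le t}Y_s$. By convexity, $v-yv_y$ decreases in $y$. Its value at $(Z_t,H_t)$ is given by (ii), so
\[
Q_t\le A(1-\beta)Z_t^\beta+B(1-\beta_2)Z_t^{\beta_2}\le C\sup_{s\le t}Y_s^{qr_2},
\]
where $q:=(\beta\wedge\beta_2)/r_2\in(0,1)$ and $C$ is a constant. Consequently
\[
0\le e^{-\delta t}Q_t\le Ce^{-(1-q)\delta t}S^q,\qquad S:=\sup_{s\ge0}e^{-\delta s}Y_s^{r_2}.
\]
The process $e^{-\delta s}Y_s^{r_2}$ is a positive martingale. Doob's maximal inequality gives $\mathbb P(S>a)\le y^{r_2}/a$, and so $\E S^q<\infty$. Stop \eqref{eq:Q} along a localizing sequence of bounded stopping times that increase to infinity. Dominated convergence in the first term and monotone convergence in the second give
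\begin{equation}\label{eq:attain}
J(c,b)=v(y,h)+X_0y .
\end{equation}

\emph{Step 4: conclusion.} Compare \eqref{eq:attain} with \eqref{eq:upper} for the initial wealth $X_0$. This shows that $\Pi(c,b)=X_0=-v_y(y,h)$ for every $y>0$. By (iii), the budget equation has exactly one solution $y^*$. Optimality and the formula for $u$ now follow from \eqref{eq:upper} and from \eqref{eq:attain} at $y=y^*$.

The claim about jumps is read off \eqref{eq:H}, and we have seen that $dH^*$ is carried by the closed set of contact times. Conversely, for rational $a\ge0$ let $T_a$ be the first contact time in $[a,\infty)$. By the strong Markov property, almost surely $Y^*$ takes values below $Y^*_{T_a}$ immediately after each finite $T_a$. So $H^*$ cannot be constant on an open interval that contains a contact time.
\end{proof}

The control that \cite[Theorem 3.1]{LYZ} asserts to be optimal has, for some $y>0$, the bequest and peak processes
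\begin{equation}\label{eq:myopic}
b_t=b^\dag\big(Y_t(y)\big),\qquad H_t=h\vee\Big(\inf_{s\le t}Y_s(y)/(1-\alpha)\Big)^{\frac1{\gamma-1}}.
\end{equation}

\begin{corollary}\label{cor:false}
Let Assumption (A) hold, and let $x>\nu h/\delta$. Every control in $\mathcal A(x,h)$ that satisfies \eqref{eq:myopic} for some $y>0$ has $J(c,b)<u(x,h)$.
\end{corollary}

\begin{proof}
With the multiplier $y^*$, \eqref{eq:upper} reads $J(c,b)+\E R_\infty\le u(x,h)$. If $y\ne y^*$, then $b_t\ne b^\dag(Y_t^*)$ for all $t$, so the first term of $R_\infty$ is positive. If $y=y^*$, then after time $0$ the process $H$ is continuous and tends to infinity, since $Y_t^*\to0$. It increases only when $Y^*H^{1-\gamma}=1-\alpha>z$, and there $v_h<0$. So the second term of $R_\infty$ is positive.
\end{proof}

\subsection{Optimal Feedback Controls}

No explicit expression for $v$ on $\mathcal D$ was needed above. We record one for comparison with \cite{LYZ}. Put
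\begin{gather*}
\theta:=\frac{r_1+r_2\gamma}{r_1+r_2\gamma_1}\big(1-\nu^{r_1+r_2\gamma_1}\big),\qquad
\Gamma(w):=\frac{-w^{-r_2}}{\delta(r_2+r_1\gamma)}\Big(\frac{\theta w^{r_1}}{r_1-r_2}+1-\alpha-w\Big).
\end{gather*}

\begin{lemma}\label{lem:closed}
Let Assumption (A) hold. Then $z$ is the unique root in $(0,1]$ of
\begin{equation}\label{eq:z}
\theta z^{r_1}-r_1z-r_2(1-\alpha)=0,
\end{equation}
and the unique maximizer of $\Gamma$ on $(0,1]$. If also $\gamma_1\ne-r_2/r_1$, then $v(y,h)=By^{\beta_2}+h^\gamma\psi(w)$ for $w\ge z$, where
\[
\psi(w)=\begin{cases}
a_2w^{r_2}+\dfrac{\nu^{\gamma_1}}{\delta\gamma_1}-\dfrac{\nu w}\delta,& w>\nu^{\gamma_1-1},\\[2ex]
a_3w^{r_1}+a_4w^{r_2}+\dfrac{2w^{\beta_1}}{\kappa^2\beta_1(\beta_1-r_1)(\beta_1-r_2)},&1\le w\le\nu^{\gamma_1-1},\\[2ex]
a_5w^{r_1}+a_6w^{r_2}+\dfrac1{\delta\gamma_1}-\dfrac w\delta,& z\le w<1 .
\end{cases}
\]
With $d_i:=(1-\beta_1)/[\delta(r_1-r_2)(\beta_1-r_i)]$, the coefficients are
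\[
a_3=d_1\nu^{r_1+r_2\gamma_1},\quad a_5=a_3-d_1,\quad a_6=\Gamma(z),\quad a_4=a_6-d_2,\quad a_2=a_4+d_2\nu^{r_2+r_1\gamma_1}.
\]
\end{lemma}

\begin{proof}
See Section \ref{sec:closed}.
\end{proof}

\begin{remark}
The coefficients in \cite[(3.13)]{LYZ} are $C_i(h)=a_ih^{r_1+r_2\gamma}$ for odd $i$ and $C_i(h)=a_ih^{r_2+r_1\gamma}$ for even $i$, but computed from $a_6=\Gamma(1-\alpha)$. On its domain, the dual function of \cite{LYZ} is therefore smaller than $v$ by
\[
\big(\Gamma(z)-\Gamma(1-\alpha)\big)\,h^{r_2+r_1\gamma}y^{r_2}>0 .
\]
In particular the upper bound \cite[(3.22)]{LYZ} fails. The level $1-\alpha$ is the zero of $\varphi$, the instantaneous gain from a higher peak. Since the peak cannot be lowered again, the right level is the zero of the average $P_1\varphi$.
\end{remark}

Let $f(\cdot,h)$ be the inverse of $-v_y(\cdot,h)$. For $h>0$, let $x_{\rm low}(h)<x_{\rm aggr}(h)<x_{\rm lavs}(h)$ be the values of $-v_y(wh^{\gamma-1},h)$ at $w=\nu^{\gamma_1-1}$, $w=1$ and $w=z$, respectively. By Proposition \ref{prop:v}(ii),
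\[
x_{\rm lavs}(h)=-A\beta z^{\beta-1}h-B\beta_2z^{\beta_2-1}h^{\frac{1-\gamma}{1-\gamma_2}},
\]
which is an increasing diffeomorphism of $(0,\infty)$.

\begin{theorem}\label{thm:feedback}
Let Assumption (A) hold, and let $h>0$. For $\nu h/\delta<x\le x_{\rm lavs}(h)$ and $f=f(x,h)$, the value function is $u(x,h)=v(f,h)+xf$. The optimal feedback controls are $\pi^*(x,h)=\pi^\dag(f,h)$, $b^*(x,h)=b^\dag(f)$ and
\[
c^*(x,h)=\begin{cases}
\nu h,& \nu h/\delta<x<x_{\rm low}(h),\\
h^{\alpha\beta_1}f^{\frac1{\gamma_1-1}},& x_{\rm low}(h)\le x\le x_{\rm aggr}(h),\\
h,& x_{\rm aggr}(h)<x\le x_{\rm lavs}(h).
\end{cases}
\]
At $x=\nu h/\delta$ they are $(c^*,\pi^*,b^*)=(\nu h,0,0)$. For every $x\ge\nu h/\delta$, the wealth equation in \eqref{eq:X}, with these controls evaluated at $(X_t,H_t)$ and with
\begin{equation}\label{eq:HX}
H_t=h\vee x_{\rm lavs}^{-1}\Big(\sup_{s\le t}X_s\Big),
\end{equation}
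has a unique strong solution satisfying $X\ge\nu H/\delta$. This solution is the optimal wealth process.
\end{theorem}

\begin{proof}
See Section \ref{sec:feedback}.
\end{proof}

\section{Numerical Illustration}\label{sec:num}

The baseline parameters of \cite{LYZ} are $r=0.05$, $\mu=0.1$, $\sigma=0.25$, $\lam=0.03$, $\nu=0.2$, $\gamma_1=0.5$, $\gamma_2=0.1$, $\alpha=0.7$ and $K=5$. They give $r_1=(1+\sqrt{17})/2$ and $\theta\approx1.2325$. Lemma \ref{lem:closed} yields the following rounded values.
\begin{center}
\begin{tabular}{lccc}
\hline
& threshold for $w$ & $a_6$ & $x_{\rm lavs}(1)$\\
\hline
Formulas of \cite{LYZ} & $0.300$ & $0.022$ & $21.4$\\
Optimal & $0.190$ & $0.091$ & $36.9$\\
\hline
\end{tabular}
\end{center}
An agent with peak $h=1$ should thus accumulate about $70\%$ more wealth before raising it than \cite{LYZ} prescribes.

\section{Conclusion}\label{sec:concl}

Under Assumption (A), the optimal strategy has the three consumption regimes described in \cite{LYZ}, but the peak is raised at the root of \eqref{eq:z} rather than at $1-\alpha$. Placing the maximization over the peak between the two Wiener--Hopf factors produces this threshold, together with the properties of the dual value function that the verification requires.

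\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:closed}}\label{sec:closed}

Put $\bar w:=\nu^{\gamma_1-1}$. On $(0,1]$, $[1,\bar w]$ and $[\bar w,\infty)$, the function $\varphi(w)$ equals $1-\alpha-w$, $-\alpha w^{\beta_1}$ and $(1-\alpha)\nu^{\gamma_1}-\nu w$, respectively. For $w\le1$, integration gives
\[
\Phi(w)=\frac{1-\alpha}{r_1}w^{-r_1}+\frac{w^{r_2}}{r_2}-\big(1-\nu^{r_1+r_2\gamma_1}\big)\Big(\frac{1-\alpha}{r_1}+\frac1{r_2}+\frac\alpha{r_1-\beta_1}\Big).
\]
Using $(1-\gamma_1)(r_1-\beta_1)=r_1+r_2\gamma_1$, we obtain
\[
-r_1r_2\,w^{r_1}\Phi(w)=\theta w^{r_1}-r_1w-r_2(1-\alpha)=-\delta(r_2+r_1\gamma)\,w^{r_2+1}\Gamma'(w).
\]
Since $r_2+r_1\gamma<0$, both claims about $z$ follow from the sign of $\Phi$.

The first term of \eqref{eq:tV} is multiplied by $t^\gamma$ under $(y,h)\mapsto(t^{\gamma-1}y,th)$, and the operations in \eqref{eq:v} preserve this scaling. Hence $v-By^{\beta_2}=h^\gamma\psi(w)$ for a $C^2$ function $\psi$. By Proposition \ref{prop:v}(i),
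\[
\delta\psi-\tfrac{\kappa^2}2w^2\psi''=m(w)^{\gamma_1}/\gamma_1-w\,m(w),\qquad w\ge z .
\]
Let $\psi_1,\psi_2,\psi_3$ be the three lines of the asserted formula with all $a_i$ set to zero. They are particular solutions on the respective intervals, and the homogeneous solutions are spanned by $w^{r_1}$ and $w^{r_2}$. The term $w^{r_1}$ is absent for $w>\bar w$, because $v$ grows linearly. So $\psi$ has the asserted form.

For $\{i,j\}=\{1,2\}$, the identities $1/\gamma_1=1-1/\beta_1$ and $2/\kappa^2=-r_1r_2/\delta$ give
\[
\delta\big[(w\partial_w-r_j)(\psi_3-\psi_2)\big](1)=-\frac{r_j}{\gamma_1}-r_i+\frac{r_1r_2}{\beta_1(\beta_1-r_i)}=\frac{1-\beta_1}{\beta_1-r_i}.
\]
Continuity of $\psi$ and $\psi'$ at $1$ therefore yields $a_3-a_5=d_1$ and $a_4-a_6=-d_2$. Since $(\psi_1-\psi_2)(\bar ws)=\nu^{\gamma_1}(\psi_3-\psi_2)(s)$, continuity at $\bar w$ yields $a_3\bar w^{r_1}=\nu^{\gamma_1}d_1$ and $(a_4-a_2)\bar w^{r_2}=-\nu^{\gamma_1}d_2$. Finally, the condition $v_h=0$ at $w=z$ reads
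\[
(r_1+r_2\gamma)a_5z^{r_1}+(r_2+r_1\gamma)a_6z^{r_2}+\frac{1-\alpha-z}\delta=0 .
\]
As $(r_1+r_2\gamma)a_5=\theta/[\delta(r_1-r_2)]$, this says that $a_6=\Gamma(z)$. \qed

\subsection{Proof of Theorem \ref{thm:feedback}}\label{sec:feedback}

Let $x>\nu h/\delta$. The feedback formulas restate Theorem \ref{thm:main}, because $Y^*=f(X^*,H^*)$. We have $X^*\le x_{\rm lavs}(H^*)$, with equality at contact times. Since $H^*$ increases only at those times, \eqref{eq:HX} holds. Thus $X^*$ is a strong solution.

On the open set $O:=\{(x,h):h>0,\ x>\nu h/\delta\}$, the function $f$ is $C^1$ by the implicit function theorem. The functions $c^\dag$ and $b^\dag$ are locally Lipschitz on $(0,\infty)^2$, and so is $\pi^\dag$ by Proposition \ref{prop:v}(i). Also $x_{\rm lavs}^{-1}$ is locally Lipschitz, and the running maximum is Lipschitz for the supremum norm. So the coefficients of the wealth equation are Lipschitz in the path of $X$ as long as $(X,H)$ stays in a compact subset of $O$. By Doob's $L^2$ inequality and Gronwall's lemma, any solution agrees with $X^*$ until the exit from such a set. The continuous process $(X^*,H^*)$ never leaves $O$, so the two agree at all times.

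If $x=\nu h/\delta$, the constant process is a solution, and it is optimal by Remark \ref{rem:floor}. For any solution with $X\ge\nu H/\delta$, the process
\[
M_t\Big(X_t-\frac{\nu h}\delta\Big)+\int_0^tM_s(c_s-\nu h+\lam b_s)\,ds
\]
is a local martingale that starts at zero, and both of its terms are nonnegative. It therefore vanishes, and $X\equiv\nu h/\delta$. \qed

\end{document}
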